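# THE NUMBER OF REGIONS OF STABILITY FOR LINEAR AND SEMIDEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An ill-posed problem may become well-posed when its data are confined to a suitable set. For consistent linear equations it suffices to fix the rank of the matrix. For convex programs, Zlobec [12] studied such sets under the name of regions of stability and described several of them around a given parameter. We ask how many regions are needed to cover all programs of a given size.

Consider the programs

$$(P,\theta)\qquad \operatorname{Min}\ x_1\quad\text{s.t.}\quad a+Ax\in K,\qquad x\in R^n .$$

Here $K\subset R^D$ is a closed convex cone, and the parameter $\theta=(a,A)$ comprises all the constraint data. Any nonzero linear objective becomes $x_1$ after a change of variables. Let $\Theta$ be the set of those $\theta$ for which the feasible set $F(\theta)$ is nonempty and bounded. All our results concern this set. Denote by $N$ the least number of regions of stability that cover $\Theta$.

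For linear programs with $m\ge n+1$ inequalities, $K=R^m_+$, we prove that

$$N=n(m-n-1)+1. \tag{1.1}$$

The same number of regions is needed merely to choose a feasible point continuously. If the objective also varies, then exactly $n(m-n)+1$ regions are needed to choose an optimal solution continuously, and Tihonov's normal solution attains this number.

For semidefinite programs, $K$ is the cone of positive semidefinite matrices of order $d$, and $D=d(d+1)/2$. Such a program has $n$ variables, or $D-n$ equations when written in standard form. Put $r=\min\{n,D-n\}$. Our main result is that, for $1\le n<D$,

$$\gamma\, r\,d^{\,2-32/r}\le N\le r\,d(d+1)+1, \tag{1.2}$$

with an absolute constant $\gamma>0$. Thus $N$ has the exact order $rd^2$ whenever $r\ge\log_2 d$, and its largest order is $d^4$. For smaller $r$ a gap remains. We show, however, that ten variables already force order $d^{3/2}$, while a linear program with ten variables and $d$ inequalities needs fewer than $10d$ regions.

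Many sufficient conditions for stability are known (e.g. [1], [6], [8], [12]). For linear programs they fix the minimal index set of binding constraints and a rank, which leads to exponentially many regions. For semidefinite programs, Sekiguchi and Waki [9] require a rank to be preserved and the minimal face to move continuously. Semialgebraic set-valued maps are generically continuous [5], and the upper bound in (1.2) is a routine consequence of results of this kind.

The number $N$ is an instance of the cardinal of discontinuity studied by Ziegler [11]. He determined it for homogeneous linear equations, where the rank is optimal, and for eigenvector problems. Obstacles to solving linear programs from inexact data are also studied in [2]. We know of no earlier determination of $N$ for linear or semidefinite programs.

Section 2 contains general bounds. Linear programs are treated in Section 3 and Tihonov's regularization in Section 4. In Section 5 we construct a system of quadratic equations whose solvability changes many times under successively smaller perturbations. In Section 6 this system is used, in a primal and a dual form, to prove (1.2). Section 7 interprets $N$ as the information needed for computing with error bounds.

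## 2. REGIONS OF STABILITY

Denote by $\tilde F(\theta)$ the set of optimal solutions and by $\tilde f(\theta)$ the optimal value. We follow [12], but require stability at every point of the region.

**Definition 2.1.** A set $S\subset\Theta$ is a *region of stability* if, whenever $\theta^j\to\theta^*$ in $S$ and $x^j\in\tilde F(\theta^j)$, the sequence $x^j$ is bounded and its limit points belong to $\tilde F(\theta^*)$.

No regularity of the set $S$ is assumed.

A nonempty $F(\theta)$ is bounded if and only if $Ax\in K$ implies $x=0$. Suppose that $\theta^j\to\theta^*$ in $\Theta$ and $x^j\in F(\theta^j)$. If $x^j$ were unbounded, a limit point of $x^j/\|x^j\|$ would violate this condition at $\theta^*$. So $x^j$ is bounded, and its limit points are in $F(\theta^*)$. We draw three conclusions.

- On $\Theta$, the mapping $F$ is upper semicontinuous and $\tilde f$ is lower semicontinuous.
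- A set $S$ is a region of stability if and only if $\tilde f|_S$ is continuous.
- If $F|_S$ is lower semicontinuous, then $S$ is a region of stability, and it remains one for any other continuous objective.

The upper bounds rest on the following construction, which is that of Hertling's levels of discontinuity [7].

**Lemma 2.2.** *Let $X$ be a semialgebraic set and $\mu$ a map on $X$ with finitely many fibres, all semialgebraic. Put $X_0=X$, and let $X_{i+1}$ consist of the points of $X_i$ at which $\mu|_{X_i}$ is not locally constant. Then the $X_i$ are semialgebraic, $\mu$ is locally constant on $X_i\setminus X_{i+1}$, and $\dim X_i\le\dim X-i$ whenever $X_i\ne\emptyset$.*

Proof. The first two assertions are clear. Every point of $X_{i+1}$ lies in $\overline Y\setminus Y$ for some fibre $Y$ of $\mu|_{X_i}$, and $\dim(\overline Y\setminus Y)<\dim Y$ by [3, Proposition 2.8.13]. □

**Theorem 2.3.** *If $K$ is semialgebraic, then $N\le(n+1)(D-n)+1$.*

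Proof. On $\Theta$ the matrix $A$ is injective. Hence the affine subspace $\Lambda(\theta)=a+AR^n$ depends continuously on $\theta$. Represent it by its point of least norm and the orthogonal projector on its direction. The image $X=\Lambda(\Theta)$ is then semialgebraic, of dimension at most $(n+1)(D-n)$.

By Hardt's theorem [3, Theorem 9.3.2], $X$ splits into finitely many semialgebraic sets, over each of which $\{(\Lambda,z):z\in\Lambda\cap K\}$ is homeomorphic, fibre by fibre, to a product. On each of these sets $\Lambda\mapsto\Lambda\cap K$ is lower semicontinuous, since every point of a product lies on a continuous section.

Apply Lemma 2.2 to this partition. We obtain at most $\dim X+1$ sets $X_i\setminus X_{i+1}$, on each of which $\Lambda\cap K$ is lower semicontinuous. The same holds on their preimages for

$$F(\theta)=(A^TA)^{-1}A^T\big(\Lambda(\theta)\cap K-a\big).\qquad\square$$

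For lower bounds we use a variant of Ziegler's witnesses of discontinuity [11, Lemma 16].

**Lemma 2.4.** *Let $\Theta_1,\dots,\Theta_{2J}$ be nonempty subsets of $\Theta$, each contained in the closure of the next. Suppose that $\tilde f<0$ on $\Theta_j$ for odd $j$, and $\tilde f=0$ on $\Theta_j$ for even $j$. Then $N\ge J+1$.*

Proof. Fix a cover by regions of stability. Let $U\subset\Theta$ be relatively open and meet $\Theta_{2i-1}$; initially $i=1$ and $U=\Theta$. Take $\theta\in U\cap\Theta_{2i-1}$ and a region $S_i$ containing it. Shrink $U$ around $\theta$ so that $\tilde f<\tilde f(\theta)/2$ on $U\cap S_i$.

Now take $\theta'\in U\cap\Theta_{2i}$. By lower semicontinuity, $\tilde f>\tilde f(\theta)/2$ on an open neighbourhood $U'\subset U$ of $\theta'$. Thus $U'$ misses $S_i$. If $i<J$, it meets $\Theta_{2i+1}$, and we continue with $U'$.

The regions $S_1,\dots,S_J$ so obtained are distinct, and the last open set is nonempty and misses all of them. □

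## 3. LINEAR PROGRAMS

In this section $K=R^m_+$ and $m\ge n+1$. As in [12], $\mathscr P^=(\theta)$ is the set of constraints that are binding on all of $F(\theta)$. We write $A_I$ for the submatrix with rows in $I$. The next result is due to Dantzig, Folkman and Shapiro [6]; we include the short proof.

**Lemma 3.1.** *Let $\theta^j\to\theta^*$ in $\Theta$ and $I=\mathscr P^=(\theta^*)$. If $\operatorname{rank}A^j_I=\operatorname{rank}A^*_I$ for large $j$, then $F(\theta^j)\to F(\theta^*)$.*

Proof. The points $\bar x\in F(\theta^*)$ that satisfy all constraints outside $I$ strictly are dense in $F(\theta^*)$. It suffices to approximate such a point along some subsequence of any given subsequence.

Choose $x^j\in F(\theta^j)$. We may assume that $x^j\to x'\in F(\theta^*)$. Then $\bar x-x'\in\ker A_I^*$. As the rank is constant, there are $y^j\in\ker A^j_I$ with $y^j\to\bar x-x'$. The points $x^j+y^j$ satisfy the constraints in $I$ and converge to $\bar x$. For large $j$ they therefore satisfy the other constraints too. □

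**Theorem 3.2.** *Each of the following numbers equals $n(m-n-1)+1$:*

(i) *the least number of sets covering $\Theta$ on each of which $F$ is continuous;*

(ii) *the number $N$;*

(iii) *the least number of sets covering $\Theta$ on each of which a feasible point can be chosen continuously.*

Proof. The number (i) is at least (ii). It is also at least (iii), as one sees by choosing the feasible point of least norm.

*Upper bound for* (i). Let $X$ be the set of $m\times n$ matrices $A$ for which $Ax\ge0$ implies $x=0$. Let $\mu(A)$ be the list of the ranks of all $A_I$, and form the sets $X_i$ of Lemma 2.2. By Lemma 3.1, $F$ is continuous on each set $\{\theta\in\Theta:A\in X_i\setminus X_{i+1}\}$. It remains to count the nonempty $X_i$.

Both $X$ and $\mu$ are invariant under the homeomorphisms

$$A\mapsto\operatorname{diag}(e^{t_1},\dots,e^{t_m})\,A\,B,\qquad B\text{ invertible}.$$

Hence so is every $X_i$. Take $A\in X_i$. It has rank $n$, and by Stiemke's theorem $u^TA=0$ for some strictly positive vector $u$. The differential of the orbit map at the identity is

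$$(t,C)\mapsto\operatorname{diag}(t)A+AC .$$

The matrices $AC$ form a space of dimension $n^2$ that is annihilated by $u^T$. On the other hand, $u^T\operatorname{diag}(t)A$ runs through all of $R^n$. So the differential has rank at least $n^2+n$, and

$$n^2+n\le\dim X_i\le mn-i. \tag{3.1}$$

Thus $i\le n(m-n-1)$.

*Lower bound for* (ii) *and* (iii). We may assume that the cover is a partition. In case (ii) let $\xi(\theta)$ be any optimal solution, and in case (iii) let it be the given feasible point. In both cases the following holds. If $x_1$ has a unique minimizer on $F(\theta)$, then the restriction of $\xi$ to the part containing $\theta$ is continuous at $\theta$.

We construct a point $\theta$ with an open neighbourhood $U$ that misses more and more parts. At the start $U=\Theta$. The first $n+1$ constraints define an $n$-simplex whose vertices have distinct first coordinates, and the other $m-n-1$ constraints read $0\ge0$. Each of the latter is used in one round.

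Suppose that, at the beginning of a round, $F(\theta)=\Delta$ is such a simplex, with barycentric coordinates $\beta_0,\dots,\beta_n$. During the round the constraint in use has the form

$$-\sum_{j\in I}\varepsilon_j\beta_j(x)\ge0,\qquad\varepsilon_j>0, \tag{3.2}$$

with $I=\emptyset$ initially. So $F(\theta)$ is the face of $\Delta$ on which $\beta_j=0$ for $j\in I$. The minimizer of $x_1$ on this face is unique.

Let $|I|<n$, and let $S$ be the part containing $\theta$. Choose $j\notin I$ with $\beta_j(\xi(\theta))=2\eta>0$. Shrink $U$ so that $\beta_j\circ\xi>\eta$ on $U\cap S$. Add $j$ to $I$, with $\varepsilon_j$ so small that the new parameter $\theta'$ lies in $U$. Now $\beta_j=0$ on $F(\theta')$. By upper semicontinuity, $\beta_j<\eta$ on the feasible sets of all parameters in an open neighbourhood $U'\subset U$ of $\theta'$. Hence $U'$ misses $S$, and we continue with $\theta'$ and $U'$.

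After $n$ such steps the feasible set is a single vertex, say $v_0$. Add a small $\delta>0$ to the left side of (3.2). The feasible set becomes the $n$-simplex with vertices

$$v_0,\qquad v_0+\frac{\delta}{\varepsilon_j}(v_j-v_0),\quad j=1,\dots,n .$$

A slight change of the $\varepsilon_j$ makes their first coordinates distinct. All this can be done within $U$, and the next round begins.

Altogether $n(m-n-1)$ distinct parts are excluded. The final point lies in a further one. □

**Example 3.3.** Minimize $-2x_1-x_2$ subject to

$$x_1\ge0,\quad x_2\ge0,\quad x_1+x_2\le1,\quad\theta_1x_1+\theta_2x_2\le0,$$

where $\theta\ge0$. The optimal value is $-2$ at $\theta=0$, it is $-1$ when $\theta_1>0=\theta_2$, and it is $0$ when $\theta_1,\theta_2>0$. Each of these three sets lies in the closure of the next. So three regions are needed. By Theorem 3.2, three also suffice for all linear programs with $n=2$, $m=4$ and a nonempty bounded feasible set.

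## 4. TIHONOV'S REGULARIZATION

Stability does not by itself provide a continuous choice among several optimal solutions. We keep $K=R^m_+$, but now minimize $c^Tx$, and regard $\omega=(\theta,c)\in\Theta\times R^n$ as the data. Let $\tilde x(\omega)$ be the optimal solution of least norm. For $\varepsilon>0$ let $x(\varepsilon;\omega)$ minimize $c^Tx+\varepsilon\|x\|^2$ on $F(\theta)$, as in [10].

**Theorem 4.1.** *The space $\Theta\times R^n$ can be covered by $n(m-n)+1$ sets $S$ such that $\tilde x$ is continuous on each $S$ and, for $\omega^*\in S$,*

$$x(\varepsilon;\omega)\to\tilde x(\omega^*)\quad\text{as }\varepsilon\to0^+,\ \omega\to\omega^*,\ \omega\in S .$$

*No relation between $\varepsilon$ and $\omega-\omega^*$ is required. No rule for choosing an optimal solution is continuous on each set of a smaller cover.*

Proof. Apply Lemma 2.2 to $X\times R^n$, with $X$ as in Section 3. Let $\mu$ list the ranks of all row submatrices of $A$ augmented by the row $c^T$. The resulting sets are invariant when $A$ is transformed as before and $c^T$ is replaced by $c^TB$. So (3.1) holds with $(m+1)n$ in place of $mn$, and we obtain at most $n(m-n)+1$ sets $S$.

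On each $S$, Lemma 3.1 shows that $F$, and hence $\tilde f$, is continuous. The optimal set is defined by the $m$ constraints together with $\tilde f(\omega)-c^Tx\ge0$. A second application of the lemma shows that it is continuous on $S$. Therefore so is $\tilde x$.

Comparison with $\tilde x(\omega)$ gives

$$\|x(\varepsilon;\omega)\|\le\|\tilde x(\omega)\|,\qquad c^Tx(\varepsilon;\omega)\le\tilde f(\omega)+\varepsilon\|\tilde x(\omega)\|^2 .$$

Every limit point is thus optimal at $\omega^*$ and has norm at most $\|\tilde x(\omega^*)\|$. So it equals $\tilde x(\omega^*)$.

For the last assertion, take a rule $\xi$ that is continuous on each set of a cover. Run the construction of Theorem 3.2 with $c=0$, using neighbourhoods in $\Theta\times R^n$. It excludes $n(m-n-1)$ sets and ends with an $n$-simplex $\Delta=F(\theta)$.

No constraint is now constant, so $\mathscr P^=(\theta)=\emptyset$. Hence $F$ is continuous at $\theta$, and the optimal set is upper semicontinuous at $(\theta,c)$ for every $c$. Perform one more round. In place of (3.2), let $c^Tx$ be the linear part of $\sum_{j\in I}\varepsilon_j\beta_j(x)$. The optimal set is the face of $\Delta$ on which $\beta_j=0$ for $j\in I$. The same argument, with optimal sets in place of feasible sets, excludes $n$ more sets. □

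## 5. A SWITCHING SYSTEM OF QUADRATIC EQUATIONS

The method of Section 3 gives only order $d^2$ for matrices of order $d$, because it uses only their diagonals. To do better, we must change the optimal value once for every few entries of a large matrix. The following system does this with very few equations. Its variables are attached to a tree, and its quadratic equations let only one branch be nonzero at a time.

**Lemma 5.1.** *Let $T\ge2$, $h\ge1$, $L\ge1$ be integers, and put*

$$e=4T^h+6LTh,\qquad J=LhT^h .$$

*There exist quadratic forms $G_1,\dots,G_{4h}$ and a nonzero linear form $w$ on $R^e$, and sets $E_1\subset\dots\subset E_{2J}$ of positions in a matrix with $e$ columns, with the following property. Let $W$ be any matrix whose nonzero entries occupy exactly $E_j$.*

(a) *If $j$ is odd, there is a $u$ with $Wu=0$, $G_1(u)=\dots=G_{4h}(u)=0$ and $w(u)\ne0$.*

(b) *If $j$ is even, there are real numbers $\lambda_i,\mu$ such that*

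$$\sum_i\lambda_iG_i(u)+\mu\|Wu\|^2\ge w(u)^2\quad\text{for all }u\in R^e .$$

Proof. *Coordinates and rows.* A *node* is a word $\nu=(\nu_1,\dots,\nu_\ell)$ of length $|\nu|=\ell\in\{1,\dots,h\}$ in the letters $1,\dots,T$. A *leaf* is a node of length $h$.

The rows of $W$ are divided into $L$ groups. Each group has rows $O_{\ell t}$ and $C_{\ell t}$ for $\ell\le h$, $t\le T$, and rows $Z_i$ and $Z_i'$ for $i\le h$. The coordinates of $u$ are:

- $p_\nu$ for each node $\nu$;
- $y_\alpha,y'_\alpha$ for each leaf $\alpha$;
- $\rho_{\ell t}$ for $\ell\le h$, $t\le T$;
- $z_i,z_i',z_i''$ for $i\le h$;
- one coordinate $\sigma$ for each row of $W$.

Their number is at most $4T^h+Th+3h+L(2Th+2h)\le e$. Any further coordinates are unused.

*The forms.* Put $w=\sum_\alpha y_\alpha$ and

$$q_{\ell t}=\sum_{|\nu|>\ell,\ \nu_\ell=t}p_\nu^2+\sum_{\alpha_\ell=t}\big(y_\alpha^2+y_\alpha'^2\big).$$

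The $4h$ quadratic forms are

$$\sum_{t=1}^Tt^k\big(q_{\ell t}-\rho_{\ell t}^2\big),\qquad\ell\le h,\quad k=0,1,2, \tag{5.1}$$

and

$$z_i^2+z_i''^2-z_i'^2,\qquad i\le h. \tag{5.2}$$

*The positions.* Starting from the empty set, we switch on positions, written as (row, coordinate). The groups of rows are treated one after another, each as follows.

1. Switch on all $(O_{\ell t},\rho_{\ell t})$, $(Z_i,z_i)$ and $(Z_i',z_i')$.
2. Traverse the tree of nodes depth first, in lexicographic order. On entering a node $\nu$ of length $\ell$ and last letter $t$, switch on $(O_{\ell t},p_\nu)$. On leaving it, switch on $(C_{\ell t},p_\nu)$.
3. Between entering and leaving a leaf $\alpha$, do the following for $i=1,\dots,h$. Record the current set of positions. Switch on $(Z_i,y_\alpha)$ and record the set again. Then switch on $(Z_i',y_\alpha')$.
4. After the traversal, switch on in each row of the group the position of its own coordinate $\sigma$.

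The recorded sets, in order, are $E_1,\dots,E_{2J}$. Fix one of them, recorded at the leaf $\alpha$ and the index $i$. Below, the names of rows refer to the current group. The rows of later groups are zero.

*Proof of* (a). Put $p_\nu=0$ unless $\nu$ is an initial segment of $\alpha$. Put $y_\beta=y_\beta'=0$ for $\beta\ne\alpha$, and $\rho_{\ell t}=0$ for $t\ne\alpha_\ell$. Then all rows $C_{\ell t}$ vanish at $u$, because no initial segment of $\alpha$ has been left. The rows $O_{\ell t}$ and the forms $q_{\ell t}$ with $t\ne\alpha_\ell$ vanish as well.

Put $y_\alpha=1$, so that $w(u)=1$. The rows $Z_k$ and $Z_k'$ determine $z_k$ and $z_k'$. For $k\ge i$ both are zero. For $k<i$, the value $z_k$ is fixed and $z_k'$ is a nonzero multiple of $y_\alpha'$. Choose $y_\alpha'$ so large that $|z_k'|\ge|z_k|$ for all $k$. Then choose the $z_k''$ so that the forms (5.2) vanish.

Next, for $\ell=h,h-1,\dots,1$, put $\rho_{\ell\alpha_\ell}=\sqrt{q_{\ell\alpha_\ell}}$. The right side involves only coordinates already chosen. Then solve the row $O_{\ell\alpha_\ell}$ for $p_{(\alpha_1,\dots,\alpha_\ell)}$, whose coefficient is nonzero. The forms (5.1) now vanish. Finally, solve each row of the earlier groups for its coordinate $\sigma$.

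*Proof of* (b). Call a linear form $\varphi$ *certified* if $\varphi^2\le\sum\lambda_kG_k+\mu\|W\cdot\|^2$ for some real $\lambda_k,\mu$. Certified forms constitute a vector space, since $(\varphi+\psi)^2\le2\varphi^2+2\psi^2$. This space contains the rows of $W$. We also have the following rule, which is a step of facial reduction [4].

(R) Suppose that a linear combination of the $G_k$ equals a positive combination of squares $\varphi^2$ minus a positive combination of squares of certified forms. Then every such $\varphi$ is certified.

We show by induction on $\ell$ that all coordinates occurring in $q_{\ell t}$ with $t\ne\alpha_\ell$ are certified. Assume this for all smaller lengths. Then $p_\nu$ is certified for every node of length $\ell$ that differs from $\alpha$ in one of its first $\ell-1$ letters.

Let $t\ne\alpha_\ell$ and $\nu=(\alpha_1,\dots,\alpha_{\ell-1},t)$. Modulo certified forms,

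$$O_{\ell t}\equiv\kappa\rho_{\ell t}+\kappa'p_\nu,\qquad C_{\ell t}\equiv\kappa''p_\nu,\qquad\kappa\ne0 .$$

If $t>\alpha_\ell$, the node $\nu$ has not been entered, so $\kappa'=0$. If $t<\alpha_\ell$, it has been left, so $\kappa''\ne0$ and $p_\nu$ is certified. In both cases $\rho_{\ell t}$ is certified. Now apply (R) to

$$\sum_t(t-\alpha_\ell)^2\big(q_{\ell t}-\rho_{\ell t}^2\big),$$

which is a linear combination of the forms (5.1). This completes the induction.

In particular, $y_\beta$ and $y_\beta'$ are certified for all $\beta\ne\alpha$. The position $(Z_i',y_\alpha')$ is still off, so the row $Z_i'$ certifies $z_i'$. By (R) and (5.2), $z_i$ is certified. The position $(Z_i,y_\alpha)$ is on, so the row $Z_i$ certifies $y_\alpha$. Hence $w$ is certified. □

## 6. SEMIDEFINITE PROGRAMS

Write $N(n,d)$ for $N$ when $K$ is the cone of positive semidefinite matrices of order $d$. Put $D_0=d_0(d_0+1)/2$. We first show that small programs can be embedded in large ones.

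**Lemma 6.1.** *If $d>d_0$, $n\ge n_0$ and $D-n>D_0-n_0$, then $N(n,d)\ge N(n_0,d_0)$.*

Proof. The symmetric matrices of order $d$ with zero trace and zero leading block of order $d_0$ form a space of dimension $D-D_0-1\ge n-n_0$. Fix linearly independent $B_1,\dots,B_{n-n_0}$ in it. Replace a constraint $\mathcal A(x)\succeq0$ of order $d_0$ by

$$\operatorname{diag}(\mathcal A(x),I)+\sum_ix_i'B_i\succeq0 .$$

The new feasible set projects onto the old one. It is bounded, because the trace is bounded on it. We thus have a continuous map of data spaces that preserves the optimal value. Preimages of regions of stability under this map are regions of stability. □

**Lemma 6.2.** *Let $T,h,L,e,J$ be as in Lemma 5.1. Let $M\ge1$ and $b$ be positive integers with*

$$b(b-1)/2\ge4h+M+1,\qquad e+1+2b\le d/2 .$$

*Then $N(n,d)\ge MJ$ in each of the following cases:*

(I) $4h+M+1\le n\le D/2$;

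(II) $4h+M+3\le D-n\le D/2$.

Proof. We identify the $G_k$ with symmetric matrices and $w$ with a vector. Our programs depend polynomially on matrices $W_1,\dots,W_M$ of the format in Lemma 5.1 and on scalars $\delta_1,\dots,\delta_M$.

For $i\le M$ and $j\le2J$, let $\Omega_{ij}$ be the set of parameters such that:

- for $k<i$, the support of $W_k$ is $E_{2J}$ and $\delta_k>0$;
- the support of $W_i$ is $E_j$ and $\delta_i=0$;
- for $k>i$, $W_k=0$ and $\delta_k=0$.

In lexicographic order, each of these $2MJ$ sets lies in the closure of the next. The same is true of their images in the data space.

*Case* (I). The variables are $\tau$, $\lambda\in R^{4h}$ and $\mu\in R^M$, and we minimize $\tau$. The constraint matrix has three diagonal blocks. The first is

$$\begin{pmatrix}Q&\tau w\\ \tau w^T&1\end{pmatrix},\qquad Q=\sum_k\lambda_kG_k+\sum_k\mu_kW_k^TW_k .$$

It is positive semidefinite if and only if $Q\succeq\tau^2ww^T$.

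The second block has order $b$ and zero diagonal. It carries the numbers $\delta_k\mu_k$ in distinct positions above the diagonal, symmetrically below it, and zeros elsewhere. It is positive semidefinite if and only if all $\delta_k\mu_k=0$.

The third block is the identity of order $b$, with all the variables placed symmetrically in distinct off-diagonal positions. It bounds the variables and is positive definite near the origin. The origin is always feasible, so these programs belong to $\Theta$.

Take parameters in $\Omega_{ij}$. The second block forces $\mu_k=0$ for $k<i$. If $j$ is odd, the vector $u$ of Lemma 5.1(a) gives

$$0=u^TQu\ge\tau^2w(u)^2$$

at every feasible point. Hence $\tilde f=0$.

If $j$ is even, Lemma 5.1(b) gives $\lambda$ and $\mu_i$ with $Q\succeq ww^T$, the other $\mu_k$ being zero. For small $\eta>0$ the point $(-\eta,\eta^2\lambda,\eta^2\mu)$ is feasible. Hence $\tilde f<0$.

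Discard the first and last sets $\Omega_{ij}$. Lemma 2.4 then gives $N(n_0,d_0)\ge MJ$ for $n_0=4h+M+1$ and $d_0=e+1+2b$. Since $d_0\le d/2$, we have $D_0<D/2\le D-n$, and Lemma 6.1 applies.

*Case* (II). The unknown is a matrix $X\succeq0$ of order $d_0=e+2b$, with diagonal blocks $Y,Z,V$ of orders $e,b,b$. Let $\pi(1),\pi(2),\dots$ be distinct positions above the diagonal in a matrix of order $b$. Minimize $-w^TYw$ subject to

$$\operatorname{tr}X=1,\qquad\operatorname{tr}Z=0,$$
$$\langle G_k,Y\rangle+Z_{\pi(k)}=0,\qquad k\le4h,$$
$$\langle W_k^TW_k,Y\rangle+\delta_kV_{\pi(k)}+Z_{\pi(4h+k)}=0,\qquad k\le M .$$

These $4h+M+2$ equations express $V_{11}$, $Z_{11}$ and the $Z_{\pi(k)}$ through the remaining entries of $X$. The coefficients are polynomials in the parameters. Taking the remaining entries as variables, we obtain programs of our form with $D_0-n_0=4h+M+2$ and a fixed nonzero linear objective. The feasible set is bounded, and it contains $\operatorname{diag}(0,0,I/b)$. On it $Z=0$.

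Take parameters in $\Omega_{ij}$. If $j$ is even, then every feasible $X$ satisfies $\langle G_k,Y\rangle=0$ for all $k$, and $\langle W_i^TW_i,Y\rangle=0$. Lemma 5.1(b) gives $w^TYw=0$. Hence $\tilde f=0$.

If $j$ is odd, take $u$ from Lemma 5.1(a) and put $X=\operatorname{diag}(\eta uu^T,0,V)$. Let the diagonal entries of $V$ be $(1-\eta\|u\|^2)/b$. For $k<i$ let

$$V_{\pi(k)}=-\eta\|W_ku\|^2/\delta_k ,$$

and let the other entries above the diagonal be zero. For small $\eta>0$ this $X$ is feasible. Hence $\tilde f<0$.

Lemma 2.4 gives $N(n_0,d_0)>MJ$. Since $n_0<D_0<D/2\le n$ and $D_0-n_0<D-n$, Lemma 6.1 applies again. □

**Theorem 6.3.** *There is an absolute constant $\gamma>0$ such that, for $1\le n<D$ and $r=\min\{n,D-n\}$,*

$$\gamma\,r\,d^{\,2-32/r}\le N(n,d)\le r\,d(d+1)+1 .$$

*In particular, for $r\ge\log_2d$ the ratio $N(n,d)/(rd^2)$ lies between two positive absolute constants.*

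Proof. The upper bound follows from Theorem 2.3, since $(n+1)(D-n)\le2rD$.

If $r<16$ or $d<200$, then $rd^{2-32/r}$ is bounded by an absolute constant, while $N\ge1$. So let $r\ge16$ and $d\ge200$. Put

$$s=\lfloor d/40\rfloor,\qquad H=\lfloor r/8\rfloor,\qquad T=\lceil s^{1/H}\rceil,\qquad h=\lfloor\log_Ts\rfloor,$$
$$L=\lfloor s/(Th)\rfloor,\qquad M=\lceil r/200\rceil,\qquad b=\lfloor d/10\rfloor .$$

Then $2\le T\le s$, $1\le h\le H$ and $Th\le T^h\le s$. So $L\ge1$ and $e\le10s\le d/4$. Consequently $e+1+2b\le d/2$. Moreover,

$$4h+M+3\le r/2+r/200+4\le r .$$

Using $r\le d(d+1)/4$ and $d\ge200$, we also have

$$4h+M+1\le4\log_2d+\frac{d(d+1)}{800}+2\le\frac{(d-9)(d-19)}{200}\le\frac{b(b-1)}2 .$$

Thus one of the cases of Lemma 6.2 applies. Now $L\ge s/(2Th)$, $T^{h+1}>s$ and $T\le2s^{1/H}$. Hence

$$N(n,d)\ge MLhT^h\ge\frac r{400}\,sT^{h-1}\ge\frac r{400}\,\frac{s^2}{T^2}\ge\frac r{1600}\,s^{\,2-2/H}.$$

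The lower bound follows from $H\ge r/16$ and $s\ge d/80$. Finally, $d^{32/r}\le2^{32}$ when $r\ge\log_2d$. □

**Corollary 6.4.** *For every $h\ge1$ there is a $\gamma_h>0$ such that $N(4h+2,d)\ge\gamma_h\,d^{\,2-1/h}$ for all large $d$.*

Proof. Use case (I) of Lemma 6.2 with $M=1$, $T=\lfloor s^{1/h}\rfloor$, and $s,L,b$ defined as above. It gives $N\ge sT^{h-1}/2$. □

The choice $h=2$ gives the statement about ten variables in the Introduction.

## 7. APPLICATION TO INEXACT DATA

Suppose that the data are known only approximately, but that they carry a label from a finite list, such as a rank. A *method with error bounds* receives the label of $\theta$, a number $\delta>0$, and a point $\theta^\delta$ with $\|\theta^\delta-\theta\|\le\delta$. It returns an interval containing $\tilde f(\theta)$. For each fixed $\theta\in\Theta$, the length of this interval must tend to zero with $\delta$, however the $\theta^\delta$ are chosen. No restriction is placed on the work done. The following observation is in the spirit of [11].

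**Theorem 7.1.** *The least number of labels for which a method with error bounds exists on $\Theta$ is $N$.*

Proof. Partition $\Theta$ into $N$ regions of stability, and label each point by its region $S$. Return the smallest closed interval containing the values of $\tilde f$ at the points of $S$ within distance $\delta$ of $\theta^\delta$. These points are within $2\delta$ of $\theta$, so the length tends to zero.

Conversely, let a method be given, and take $\theta^\delta=\theta^*$. The same input is admissible for every $\theta$ that has the label of $\theta^*$ and lies within $\delta$ of it. So $\tilde f(\theta)$ and $\tilde f(\theta^*)$ lie in one interval whose length tends to zero. The points with a given label therefore form a region of stability. □

Thus (1.1) and (1.2) measure the prior information needed to compute optimal values with guaranteed accuracy. The upper bounds also hold for any linear or semidefinite model whose data depend continuously on a parameter and remain in $\Theta$, since one may take preimages of the regions.

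Two questions remain open. We have not determined the order of $N(n,d)$ when $r$ is small compared with $\log d$. Also, the regions obtained from Lemma 2.2 are semialgebraic, but we have no efficient way to find the region that contains a given program.

## Summary

We count the regions of stability needed to cover all programs of a given size with a nonempty bounded feasible set and a fixed nonzero linear objective. For linear programs with $n$ variables and $m>n$ inequalities the number is exactly $n(m-n-1)+1$. A continuous choice of an optimal solution, with the objective also varying, needs exactly $n(m-n)+1$ regions. For semidefinite programs of order $d$, let $r$ be the smaller of the number of variables and the number of equations in standard form. The number of regions then lies between constant multiples of $rd^{2-32/r}$ and $rd^2$. Its order is thereby determined for $r\ge\log_2d$.
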